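# An approximate sandwich theorem for sums of quasiconvex functions, with the optimal exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_1,\dots,f_m$ be nonnegative quasiconvex functions on $\mathbb R^n$, $n\ge2$, whose sum is at least $1$, and let $0<\varepsilon\le 1/2$. We prove that they have minorants, each a maximum of $O(\varepsilon^{-n}\log^2(1/\varepsilon))$ quasiaffine functions, whose sum is at least $1-\varepsilon$. The bound is independent of $m$ and needs no continuity or qualification condition. The exponent $n$ is optimal when $m>n$. For summands that are bounded below, we deduce the worst-case normalized gap of the Fenchel dual with $N$ quasiaffine pieces per multiplier. Its order is $N^{-1/\min\{n,m-1\}}$ for fixed $m$, and the same up to a logarithmic factor uniformly in $m$.

## 1. Introduction

Duality in convex programming rests on the following fact. If real-valued convex functions on $\mathbb R^n$ satisfy $f_1+\dots+f_m\ge\alpha$, then they have affine minorants that satisfy the same inequality. For $m=2$ this is the sandwich theorem, and in general it is the Fenchel duality theorem.

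Suzuki and Kuroiwa [12] sought a quasiconvex counterpart, with quasiaffine functions in place of affine ones. Under regularity assumptions on quasiconvex $f$ and $g$, they found a quasiaffine $K$ with $f\ge K\ge -g$, provided that
$$0\notin\operatorname{co}\{x-y\mid f(x)+g(y)<0\}.\tag{1}$$
Without (1), such a $K$ need not exist even in the plane. For more summands there is a further obstacle: sums of quasiconvex functions are generally not quasiconvex, so induction is not available.

By a result of Penot and Volle [11], a lower semicontinuous quasiconvex function is a supremum of quasiaffine functions. We therefore ask how many quasiaffine minorants of each summand are needed to certify a lower bound for the sum. Our main result is that, for nonnegative summands and a prescribed relative error $\varepsilon$, this number is bounded in terms of $\varepsilon$ and the dimension alone. More precisely, let $X$ be a real vector space of dimension at least two, let $m\ge2$, and put
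$$d=\min\{\dim X,\,m-1\}.$$
The number needed in the worst case lies between
$$c\,\varepsilon^{-d}\qquad\text{and}\qquad C\,\varepsilon^{-d}\min\{m^d,\log^2(1/\varepsilon)\},$$
where $c,C>0$ depend only on $d$. The main work is in the bound that is independent of $m$. It combines a slicing argument of Bukh and Jeffs [3] with random sampling and the minimax theorem.

Section 2 collects notation and tools. Section 3 proves the sandwich theorem. Section 4 applies it to Fenchel duality, multiobjective programming and inconsistent systems of constraints. Section 5 compares it with earlier results and proves the lower bound.

## 2. Preliminaries

Let $X$ be a real vector space. A function $f:X\to(-\infty,\infty]$ is *quasiconvex* if all sets $\{f\le t\}$, or equivalently all sets $\{f<t\}$, are convex. Maxima and nondecreasing transformations preserve quasiconvexity. A real-valued $K$ is *quasiaffine* if $K$ and $-K$ are quasiconvex. We write $\Xi_N(X)$ for the set of maxima of at most $N$ real-valued quasiaffine functions, and usc for upper semicontinuous.

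A *hemispace* is a convex set with convex complement; $\emptyset$ and $X$ are allowed. An *$N$-polyhedron* is an intersection of at most $N$ hemispaces. A *step* is a function $t\mathbf 1_H$, where $t\ge0$, $H$ is a hemispace, and $\mathbf 1_H$ equals $1$ on $H$ and $0$ elsewhere. Steps are quasiaffine. We use the Kakutani–Stone separation theorem.

**Proposition 1.** [13] *If $A,B\subset X$ are disjoint convex sets, then some hemispace contains $A$ and misses $B$.*

In a locally convex space, the closure of a hemispace $H$ is $\emptyset$, $X$ or a closed halfspace. Indeed, $X\setminus\operatorname{cl}H=\operatorname{int}(X\setminus H)$ is open and convex. If both sets are nonempty, the Hahn–Banach theorem gives $v\in X^*$ and $b\in\mathbb R$ with $v\ge b$ on $\operatorname{cl}H$ and $v<b$ on its complement.

Results stated on $\mathbb R^n$ assume $n\ge2$. In them, $C$ denotes a positive constant that depends only on $n$ and may change between occurrences. If $F$ is a finite sum of nonnegative quasiconvex functions on $\mathbb R^n$, then
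$$F\le(n+1)\beta\quad\text{on }\operatorname{co}\{F<\beta\}.\tag{2}$$
To see this, use Carathéodory's theorem to write $x$ as a convex combination of $x_0,\dots,x_n\in\{F<\beta\}$. Each summand $f$ satisfies $f(x)\le\sum_jf(x_j)$.

The next two propositions are known tools, put in the form we need. All random objects below take finitely many values.

**Proposition 2.** *Let $k\ge1$ and $0<\theta\le1/2$. Let $\mathbf Q$ be a random $k$-polyhedron in $\mathbb R^n$ that always contains a set $A$. Then there is a $C(k/\theta)\log(k/\theta)$-polyhedron $P\supset A$ such that $\Pr(x\notin\mathbf Q)<\theta$ for all $x\in P$.*

**Proof.** We use the net theorem of Haussler and Welzl [8]; see also [10, Chapter 10]. It concerns a family of subsets of a finite probability space with VC dimension at most $v$. For $0<\eta\le1/2$, it gives a set of $O_v(\eta^{-1}\log(1/\eta))$ elements that meets every member of probability at least $\eta$.

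Write $\mathbf Q$ as an intersection of $\lfloor k\rfloor$ hemispaces, with repetitions if necessary, and let $\mathbf H$ be a uniformly chosen one. If $\Pr(x\notin\mathbf Q)\ge\theta$, then $\Pr(x\notin\mathbf H)\ge\theta/k$.

The sets $\{H\mid x\notin H\}$, $x\in\mathbb R^n$, form a family of VC dimension less than $2^{n+2}$. Otherwise, index $2^{n+2}$ shattered hemispaces as $H_S$, $S\subset\{1,\dots,n+2\}$. There would be points $x_j$ with $x_j\in H_S$ exactly when $j\in S$, contrary to Radon's theorem. Now let $P$ be the intersection of the hemispaces in a net for $\eta=\theta/k$. ∎

The following is a version of Clarkson's sampling lemma [4].

**Proposition 3.** *Let $A\subset\mathbb R^n$ be convex, and let $B_1,\dots,B_s$ be independent, identically distributed random convex sets. If $\Pr(p\notin B_1)\ge\gamma>0$ for all $p\in A$, then*
$$\Pr(A\cap B_1\cap\dots\cap B_s\ne\emptyset)\le\frac{n+1}{s\gamma}.$$

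**Proof.** Choose one point in each nonempty intersection of $A$ with some of the values of $B_1$. Replace $A$ and these values by the convex hulls of the chosen points that they contain. This preserves the hypothesis and the event, so we may assume that all sets are compact.

Add another independent copy $B_{s+1}$, and put $S=\{1,\dots,s+1\}$. For $J\subset S$, let $q(J)$ be the point of least Euclidean norm in $A\cap\bigcap_{j\in J}B_j$, or the symbol $*$ if this set is empty.

There is a $J_0$ with $|J_0|\le n+1$ and $q(J_0)=q(S)$. This follows from Helly's theorem, applied to the sets $A\cap B_j$ if $q(S)=*$, and to $A\cap B_j\cap\{y\mid |y|<|q(S)|\}$ otherwise. Hence at most $n+1$ indices $j$ satisfy $q(S\setminus\{j\})\ne q(S)$. By symmetry, $j=s+1$ does so with probability at most $(n+1)/(s+1)$. On the other hand, it does so with probability at least $\gamma\Pr(q(\{1,\dots,s\})\ne*)$. ∎

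## 3. Sandwich theorem

We first work on $\mathbb R^n$. Throughout, $0<\varepsilon\le1/2$ and
$$\nu(\varepsilon)=\varepsilon^{1-n}\log(1/\varepsilon).$$

The first lemma replaces convex sets by polyhedra without creating new intersections of large subfamilies. The use of Helly's theorem in the fibres of a projection comes from [3, Section 2]. The counting is the method of Clarkson and Shor [5].

**Lemma 1.** *Let $k\ge1$ and $N=2e(k+1)^{n-1}$. Let $B_1,\dots,B_s\subset\mathbb R^n$ be convex, and put $B_J=\bigcap_{j\in J}B_j$, with $B_\emptyset=\mathbb R^n$.*

*(i) For each convex $A$ there is an $N$-polyhedron $Q\supset A$ such that, whenever $|J|\ge s-k$ and $Q\cap B_J\neq\emptyset$, we have $A\cap B_J\ne\emptyset$.*

*(ii) There are $N$-polyhedra $Q_j\supset B_j$ such that, whenever $|J|\ge s-k$ and $\bigcap_{j\in J}Q_j\ne\emptyset$, we have $B_J\ne\emptyset$.*

**Proof.** (i) Let $\pi$ be the last coordinate function. Call an index set $T$ *small* if $|T|\le n-1$. For small $T$, put $I_T=\pi(A\cap B_T)$, and let $U_T$ be the set of reals that exceed every element of the interval $I_T$. The sets $U_T$ are nested. List the small sets so that $U_T$ is nonincreasing, and let $T(J)$ be the first one contained in $J$.

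As $J$ ranges over the sets with $|J|\ge s-k$, there are at most $e(k+1)^{n-1}$ different values of $T(J)$. To see this, choose one $J$ for each value. Let $Z$ contain each index independently with probability $1/(k+1)$. The events $T(J)\subset Z\subset J$ are disjoint, because each implies $T(Z)=T(J)$. Each has probability at least
$$(k+1)^{1-n}\Big(1-\frac1{k+1}\Big)^k\ge e^{-1}(k+1)^{1-n}.$$

For each such value $T$, the convex set $B_T\cap\pi^{-1}(U_T)$ misses $A$. By Proposition 1, choose a hemispace that contains $A$ and misses this set. Do the same with $-\pi$ in place of $\pi$, and let $Q$ be the intersection of all the chosen hemispaces.

Let $x\in Q\cap B_J$ with $|J|\ge s-k$. Then $\pi(x)\notin U_{T(J)}$, so $\pi(x)\notin U_T$ for every small $T\subset J$. Together with the same statement for $-\pi$, this gives $\pi(x)\in I_T$ for all these $T$.

Thus any $n$ or fewer of the sets $A$ and $B_j$, $j\in J$, have a common point in the hyperplane $\pi^{-1}(\pi(x))$. (If $A$ is not among them, $x$ is such a point.) Helly's theorem in this $(n-1)$-dimensional hyperplane gives $A\cap B_J\neq\emptyset$.

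(ii) Replace the sets one at a time, applying (i) to one set and the other members of the current family. ∎

Call a function *simple* if it is quasiconvex and takes finitely many values, all in $[0,\infty)$. For an integer $L\ge1$, call it *$L$-simple* if at most $L$ of these values are positive.

Let $f$ be simple with positive values $t_1<t_2<\cdots$, and put $t_0=0$. Its *layers* are the convex sets $\{f<t_l\}$, with *heights* $t_l$ and *weights* $t_l-t_{l-1}$. For a finite sum $F$ of simple functions, collect the layers of all summands into a family $(A_a)_{a\in I}$ with weights $\mu_a$. Writing $\mu(J)=\sum_{a\in J}\mu_a$, we have
$$F(x)=\mu\{a\mid x\notin A_a\}.$$

Given $\lambda>0$, we may add the set $\mathbb R^n$ to the family with a suitable weight, so that $s=\lambda\mu(I)$ is a positive integer. A *sample of rate $\lambda$* consists of independent indices $a_1,\dots,a_s$ with $\Pr(a_j=a)=\lambda\mu_a/s$. If $b>0$ and $F(x)\le b$, Markov's inequality gives
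$$\Pr\big(\#\{j\mid x\notin A_{a_j}\}>4\lambda b\big)\le 1/4.\tag{3}$$

**Lemma 2.** *Let $F$ be a finite sum of simple functions, and let $F\ge\beta>0$ on a convex set $A$. Then $F\ge(1-\varepsilon)\beta$ on some $C\nu(\varepsilon)$-polyhedron $P\supset A$.*

**Proof.** We may assume $\beta=1$. Take a sample of rate $\lambda=4(n+1)/\varepsilon$. Lemma 1(i), applied to $A$ and the sampled sets with $k=4\lambda$, gives a random $C\varepsilon^{1-n}$-polyhedron $\mathbf Q\supset A$.

Suppose $F(x)<1-\varepsilon$. For $p\in A$,
$$\mu\{a\mid x\in A_a,\ p\notin A_a\}\ge F(p)-F(x)\ge\varepsilon.$$
Apply Proposition 3 with $\gamma=\lambda\varepsilon/s$, taking $B_j=A_{a_j}$ if $x\in A_{a_j}$ and $B_j=\mathbb R^n$ otherwise. With probability at least $3/4$, the intersection of the sampled sets that contain $x$ misses $A$. By (3) with $b=1$ and the property of $\mathbf Q$, we get $\Pr(x\notin\mathbf Q)\ge1/2$. Proposition 2 with $\theta=1/2$ gives a polyhedron $P$ that contains no such $x$. ∎

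The next lemma is the central step. It replaces all summands at once, but its conclusion holds only where the sum is bounded. The minimax argument is modelled on Nisan's proof of the hard-core lemma in [9]; compare also [1].

**Lemma 3.** *Let $f_1,\dots,f_m$ be $L$-simple, let $F=\sum_if_i$, and let $b\ge1$. There are functions $K_i\le f_i$, each a maximum of at most $CL\nu(\varepsilon/b)$ steps, with the following property. For every $x$ with $F(x)\le b$, there is a point $p\in\mathbb R^n$ such that*
$$\sum_i\big(f_i(p)-K_i(x)\big)_+\le\varepsilon.$$
*In particular, $\sum_iK_i\ge\inf F-\varepsilon$ on $\{F\le b\}$.*

**Proof.** Put
$$\lambda=\frac{4(n+1)^2}{\varepsilon},\qquad k=4\lambda b,\qquad\theta=\frac1{4\lambda\varepsilon}=\frac1{16(n+1)^2}.$$
For each outcome of a sample of rate $\lambda$, fix polyhedra $Q_j\supset A_{a_j}$ as in Lemma 1(ii). Choose $j$ uniformly and independently of the sample. Let $\mathbf Q_a$ have the conditional distribution of $Q_j$ given $a_j=a$. Proposition 2 gives $C\nu(\varepsilon/b)$-polyhedra $P_a\supset A_a$ such that
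$$\Pr(x\notin\mathbf Q_a)<\theta\quad\text{for all }x\in P_a.\tag{4}$$

Let $K_i(x)$ be the largest height of a layer $a$ of $f_i$ with $x\notin P_a$, or $0$ if there is none. Then $K_i\le f_i$, and $K_i$ is a maximum of the stated number of steps. Also, $K_i(x)$ is at least the total weight of the layers $a$ of $f_i$ with $x\notin P_a$.

Fix $x$ with $F(x)\le b$, and put $I_x=\{a\mid x\in P_a\}$. By the last observation, it suffices to find $p$ with
$$\mu\{a\in I_x\mid p\notin A_a\}\le\varepsilon.\tag{5}$$
We may assume $\mu(I_x)>\varepsilon$. Let $W$ be the polytope of all $w\in[0,1]^I$ that vanish outside $I_x$ and satisfy $\sum_a\mu_aw_a=\varepsilon$. We claim that every $w\in W$ satisfies
$$\gamma(w):=\min_p\sum_{a:\,p\notin A_a}\mu_aw_a\le\frac{\varepsilon}{2(n+1)}.\tag{6}$$

Given the sample, mark each $j$ independently with probability $w_{a_j}$. By (4), the expected number of marked $j$ with $x\notin Q_j$ is
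$$\sum_a\lambda\mu_aw_a\Pr(x\notin\mathbf Q_a)\le\lambda\varepsilon\theta=1/4.$$
Combine this with (3). With probability at least $1/2$, the set $J=\{j\mid x\in Q_j\}$ contains all marked indices and has at least $s-k$ elements. In that event the marked sets $A_{a_j}$ have a common point, by Lemma 1(ii).

If $\gamma(w)>0$, apply Proposition 3 with $A=\mathbb R^n$ and $\gamma=\lambda\gamma(w)/s$, taking $B_j=A_{a_j}$ for marked $j$ and $B_j=\mathbb R^n$ otherwise. We obtain $1/2\le(n+1)/(\lambda\gamma(w))$, which is (6).

Only finitely many sets $\{a\mid p\notin A_a\}$ occur as $p$ varies. So (6) and the minimax theorem give a finitely supported probability measure $\rho$ on $\mathbb R^n$ with
$$\sum_a\mu_aw_a\,\rho(\mathbb R^n\setminus A_a)\le\frac{\varepsilon}{2(n+1)}\quad\text{for all }w\in W.$$
Let $E=\{a\in I_x\mid\rho(\mathbb R^n\setminus A_a)\ge1/(n+1)\}$. If $\mu(E)\ge\varepsilon$, then $w=(\varepsilon/\mu(E))\mathbf 1_E$ violates this inequality. Hence $\mu(E)<\varepsilon$.

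Any $n+1$ or fewer of the sets $A_a$ with $a\in I_x\setminus E$ intersect in a set of positive $\rho$-measure. By Helly's theorem, all these sets have a common point $p$. This point satisfies (5). ∎

To handle the points where the sum is large, we truncate the summands. The argument is the primal-dual method for covering problems of Bar-Yehuda and Even [2].

**Lemma 4.** *Let $f_1,\dots,f_m$ be simple, let $\beta>0$, and let $\sum_if_i\ge(n+1)\beta$ on a convex set $H$. Then there are $\sigma_i\ge0$ with $\sum_i\sigma_i\le(n+1)\beta$ and $\sum_i\min\{f_i,\sigma_i\}\ge\beta$ on $H$.*

**Proof.** We may assume $H\ne\emptyset$. Write $|\sigma|=\sum_i\sigma_i$. Consider the vectors $\sigma\ge0$ such that
$$|\sigma|\le(n+1)\beta\quad\text{and}\quad\sum_i\min\{f_i,\sigma_i\}\ge\frac{|\sigma|}{n+1}\ \text{ on }H.$$
They form a compact set containing $0$. Choose one with $|\sigma|$ maximal.

Suppose $|\sigma|<(n+1)\beta$. Then the convex sets $H\cap\{f_i\le\sigma_i\}$ have no common point, so some $n+1$ or fewer of them have none. Increase the corresponding $\sigma_i$ by $\delta>0$. Since the $f_i$ take finitely many values, for small $\delta$ the truncated sum increases by at least $\delta$ throughout $H$. Meanwhile $|\sigma|$ increases by at most $(n+1)\delta$. This contradicts maximality. ∎

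**Lemma 5.** *Let $f_1,\dots,f_m$ be $L$-simple with $\sum_if_i\ge1$. There are $K_i\le f_i$, each a maximum of at most $CL\nu(\varepsilon)$ steps, with $\sum_iK_i\ge1-\varepsilon$ on $\mathbb R^n$.*

**Proof.** Put $F=\sum_if_i$ and $D=\operatorname{co}\{F<2(n+1)\}$. By (2), $F\le2(n+1)^2$ on $D$. Lemma 3 gives $K_i'\le f_i$, each with at most $CL\nu(\varepsilon)$ steps, such that $\sum_iK_i'\ge1-\varepsilon/2$ on $D$. The $K_i'$ are simple. By Lemma 2, $\sum_iK_i'\ge1-\varepsilon$ on some $C\nu(\varepsilon)$-polyhedron $P\supset D$.

The complement of $P$ is a union of at most $C\nu(\varepsilon)$ hemispaces $H$, and $F\ge2(n+1)$ on each of them. Fix such an $H$, take $\sigma$ from Lemma 4 with $\beta=2$, and put
$$g_0=\mathbf 1_{\mathbb R^n\setminus H},\qquad g_i=\tfrac12\min\{f_i,\sigma_i\}\quad(1\le i\le m).$$
These functions are $L$-simple, and $1\le\sum_{i=0}^mg_i\le n+2$ everywhere. Apply Lemma 3 with error $1/2$ and $b=n+2$. It gives $K_i^H\le g_i$, each with at most $CL$ steps, whose sum is at least $1/2$. As $K_0^H=0$ on $H$, we have $\sum_{i=1}^m2K_i^H\ge1$ on $H$.

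For $1\le i\le m$, let $K_i$ be the maximum of $K_i'$ and all the functions $2K_i^H$. ∎

It remains to bound $L$. Rounding to multiples of $\varepsilon/m$ would make $L$ depend on $m$. The next lemma avoids this.

**Lemma 6.** *Let $f_1,\dots,f_m:\mathbb R^n\to[0,\infty]$ be quasiconvex with $\sum_if_i\ge1$, and let $\varepsilon<1/(n+5)$. There are $L$-simple functions $g_i\le f_i$, with $L\le C\varepsilon^{-1}\log(1/\varepsilon)$, such that $\sum_ig_i\ge1-(n+5)\varepsilon$.*

**Proof.** Replace $f_i$ by $\min\{f_i,1\}$, rounded down to a multiple of $\varepsilon/m$. Now the $f_i$ are simple and $F=\sum_if_i\ge1-\varepsilon$. Put $\beta=1-(n+3)\varepsilon$, and for $\sigma\ge0$ put $G_\sigma=\sum_i\min\{f_i,\sigma_i\}$. We show that for each $\sigma$ there is a $\sigma'\ge\sigma$ with
$$|\sigma'|\le|\sigma|+C\varepsilon\nu(\varepsilon),\qquad G_{\sigma'}\ge\min\Big\{G_\sigma+\frac{\varepsilon}{n+1},\ \beta\Big\}.\tag{7}$$

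The remainder $R=F-G_\sigma=\sum_i(f_i-\sigma_i)_+$ is a sum of simple functions. By (2), $G_\sigma\ge1-(n+2)\varepsilon$ on $D=\operatorname{co}\{R<\varepsilon\}$. By Lemma 2, $G_\sigma\ge\beta$ on some $C\nu(\varepsilon)$-polyhedron $P\supset D$.

The complement of $P$ is a union of at most $C\nu(\varepsilon)$ hemispaces $H$, and $R\ge\varepsilon$ on each. Lemma 4 gives $\sigma^H\ge0$ with $|\sigma^H|\le\varepsilon$ and
$$\sum_i\min\{(f_i-\sigma_i)_+,\sigma_i^H\}\ge\frac{\varepsilon}{n+1}\quad\text{on }H.$$
The left side equals $G_{\sigma+\sigma^H}-G_\sigma$. Hence $\sigma'=\sigma+\sum_H\sigma^H$ satisfies (7).

Start from $\sigma=0$ and apply (7) $\lceil(n+1)/\varepsilon\rceil$ times. We obtain $\sigma$ with $G_\sigma\ge\beta$ and $|\sigma|\le M$, where $M=C\nu(\varepsilon)\ge1$.

Let $g_i(x)$ be the largest of the numbers
$$\sigma_i(1-\varepsilon)^l,\qquad l=0,1,\dots,\lceil\varepsilon^{-1}\log(M/\varepsilon)\rceil,$$
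that does not exceed $f_i(x)$, or $0$ if there is none. Then $g_i$ is a nondecreasing function of $f_i$ and has the required number of values. Moreover,
$$g_i\ge(1-\varepsilon)\min\{f_i,\sigma_i\}-\varepsilon\sigma_i/M.$$
Summing gives $\sum_ig_i\ge(1-\varepsilon)\beta-\varepsilon\ge1-(n+5)\varepsilon$. ∎

We can now state the main result.

**Theorem 1.** *Let $X$ be a real vector space with $2\le\dim X\le\infty$. Let $m\ge2$, $d=\min\{\dim X,m-1\}$ and $0<\varepsilon\le1/2$. Let $f_1,\dots,f_m:X\to[0,\infty]$ be quasiconvex with $\sum_if_i\ge1$. Then there are $K_1,\dots,K_m\in\Xi_N(X)$ such that*
$$0\le K_i\le f_i,\qquad\sum_iK_i\ge1-\varepsilon,\qquad N\le C\varepsilon^{-d}\min\{m^d,\log^2(1/\varepsilon)\},$$
*where $C$ depends only on $d$.*

*If $X$ is locally convex and $f_i$ is usc, the quasiaffine pieces of $K_i$ can be taken of the form $h\circ v$, with $v\in X^*$ and $h:\mathbb R\to\mathbb R$ nondecreasing.*

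**Proof.** We first prove the bound $C(m/\varepsilon)^d$. Put $L=\lceil m/\varepsilon\rceil$ and $g_i=\lfloor L\min\{f_i,1\}\rfloor/L$. Then $\sum_ig_i\ge1-\varepsilon$.

Suppose $d=m-1$. For $t=(t_2,\dots,t_m)\in\{0,1/L,\dots,1\}^{m-1}$, put $B_t=\bigcap_{i\ge2}\{g_i\le t_i\}$. If $B_t\ne\emptyset$, put $\tau_t=\min_{B_t}g_1$ and choose a hemispace $H_t\supset B_t$ that misses $\{g_1<\tau_t\}$. Then $K_1=\max_t\tau_t\mathbf 1_{H_t}\le g_1$.

Given $x$, take $t_i=g_i(x)$ for $i\ge2$, and let $p$ minimize $g_1$ on $B_t$. Then
$$K_1(x)+\sum_{i\ge2}g_i(x)\ge\sum_ig_i(p)\ge1-\varepsilon.$$
The function $K_1$ is quasiconvex and takes values in the same grid. So we may replace $g_1$ by $K_1$ and repeat for each other index. This gives $N\le(L+1)^d$.

Suppose $d=\dim X=n$. Apply Lemma 1(ii) with $k=L$ to the sets $\{g_i<l/L\}$, where $1\le i\le m$ and $1\le l\le L$, obtaining polyhedra $Q_{i,l}$. Put
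$$K_i=\max_l\,(l/L)\mathbf 1_{X\setminus Q_{i,l}}\le g_i.$$
If $\sum_iK_i(x)<1-\varepsilon$, then $x$ lies outside fewer than $(1-\varepsilon)L$ of the polyhedra. So some $p$ lies outside fewer than $(1-\varepsilon)L$ of the original sets, which contradicts $\sum_ig_i(p)\ge1-\varepsilon$. This gives $N\le2eL(L+1)^{d-1}$.

Next we prove the bound $C\varepsilon^{-d}\log^2(1/\varepsilon)$. If $d=m-1$, it follows from the first bound. If $d=\dim X=n$, apply Lemma 6 with $\varepsilon/(2n+10)$ in place of $\varepsilon$. It gives $L$-simple minorants whose sum is at least $1-\varepsilon/2$, with $L\le C\varepsilon^{-1}\log(1/\varepsilon)$. Rescale them and apply Lemma 5 with error $\varepsilon/2$. After scaling back, the sum is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$, and $N\le CL\nu(\varepsilon)$, as required.

In all cases the pieces are steps. If $f_i$ is usc and $t\mathbf 1_H\le f_i$, then $t\mathbf 1_{\operatorname{cl}H}\le f_i$. We may therefore replace $H$ by its closure, which is $\emptyset$, $X$ or a closed halfspace. This proves the last assertion. ∎

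## 4. Applications

We first turn Theorem 1 into a duality theorem. Let $X$, $m$ and $d$ be as there. Let $f_1,\dots,f_m:X\to(-\infty,\infty]$ be quasiconvex and bounded below, and assume that
$$\alpha=\inf_{x\in X}\sum_if_i(x)<\infty.$$
Convex constraints are allowed, since the $f_i$ may take the value $\infty$.

For a real-valued $K$, define the conjugate $f^c(K)=\sup_X(K-f)$. The Fenchel dual with $N$ pieces per multiplier is
$$\alpha_N=\sup\Big\{-\sum_if_i^c(K_i)\ \Big|\ K_i\in\Xi_N(X),\ \sum_iK_i\ge0\Big\}.$$
With linear multipliers in place of $\Xi_N(X)$, this is the classical Fenchel dual. We normalize the gap by
$$\Delta=\alpha-\sum_i\inf f_i,$$
which is the gap left by zero multipliers.

**Theorem 2.** *Under these assumptions, for every integer $N\ge1$,*
$$0\le\alpha-\alpha_N\le C\,\Delta\,N^{-1/d}\min\{m,(\log2N)^{2/d}\},$$
*where $C$ depends only on $d$.*

**Proof.** For feasible multipliers,
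$$-\sum_if_i^c(K_i)=\sum_i\inf(f_i-K_i)\le\inf\sum_i(f_i-K_i)\le\alpha.$$
Zero multipliers give $\alpha-\alpha_N\le\Delta$. So we may assume $\Delta>0$.

Put $\varepsilon=C'N^{-1/d}\min\{m,(\log2N)^{2/d}\}$, where $C'$ is sufficiently large in terms of $d$. If $\varepsilon>1/2$, then $\alpha-\alpha_N\le2\varepsilon\Delta$. Otherwise the bound in Theorem 1 is at most $N$. That theorem gives $K_i\in\Xi_N(X)$ with
$$K_i\le(f_i-\inf f_i)/\Delta\quad\text{and}\quad\sum_iK_i\ge1-\varepsilon.$$
The multipliers $\Delta K_i-(1-\varepsilon)\Delta/m$ are feasible. Their dual value is at least $\sum_i\inf f_i+(1-\varepsilon)\Delta=\alpha-\varepsilon\Delta$. ∎

For example, the summands may be the weighted scenario costs of a stochastic program on $\mathbb R^n$. The number of pieces per scenario needed for a given normalized gap is then bounded independently of the number of scenarios.

For bounded functions, one choice of minorants serves many objectives at once.

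**Theorem 3.** *Let $f_1,\dots,f_m:\mathbb R^n\to[0,1]$ be quasiconvex, let $\omega_i>0$ with $\sum_i\omega_i=1$, and let $0<\varepsilon\le1/2$. There are $K_i\in\Xi_N(\mathbb R^n)$, with $0\le K_i\le f_i$ and $N\le C\varepsilon^{-n}\log(1/\varepsilon)$, such that*
$$\inf\Phi(K_1,\dots,K_m)\ge\inf\Phi(f_1,\dots,f_m)-\varepsilon$$
*for every coordinatewise nondecreasing $\Phi:[0,1]^m\to\mathbb R$ that satisfies $|\Phi(y)-\Phi(y')|\le\sum_i\omega_i|y_i-y_i'|$.*

**Proof.** Put $L=\lceil2/\varepsilon\rceil$. Apply Lemma 3 to the functions $\omega_i\lfloor Lf_i\rfloor/L$, with $b=1$ and error $\varepsilon/2$. Divide the resulting minorants by $\omega_i$ to obtain $K_i$. For every $x$ there is then a $p$ with $\sum_i\omega_i(f_i(p)-K_i(x))_+\le\varepsilon$. In vector notation,
$$\Phi(f(p))\le\Phi(\max\{f(p),K(x)\})\le\Phi(K(x))+\varepsilon.\qquad∎$$

The last application concerns inconsistent systems of convex constraints.

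**Corollary 1.** *Let $A_1,\dots,A_m\subset\mathbb R^n$ be convex, and suppose that every point lies outside at least $k\ge1$ of them. For $0<\varepsilon\le1/2$, there are $C\varepsilon^{1-n}\log(1/\varepsilon)$-polyhedra $P_i\supset A_i$ such that every point lies outside at least $(1-\varepsilon)k$ of them.*

**Proof.** Apply Lemma 5 with $L=1$ to $f_i=k^{-1}\mathbf 1_{\mathbb R^n\setminus A_i}$, and put $P_i=\{K_i=0\}$. ∎

## 5. Discussion

For real-valued convex functions on $\mathbb R^n$, one affine minorant per summand certifies the exact infimum. The theorem of [12] gives one quasiaffine minorant for each of two summands under condition (1). Theorem 1 needs no such condition and allows any finite number of summands, at the price of several pieces and a small error. For usc summands on a locally convex Hausdorff space, its minorants have finite generators and lie in the class $\Xi(X)$ of [12].

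Theorem 1 does not come from approximating each summand. If $B$ is a disc in the plane, no element of any $\Xi_N(\mathbb R^2)$ is at uniform distance less than $1/2$ from $\mathbf 1_{\mathbb R^2\setminus B}$. Metric approximation of convex bodies, as in [6], does not give Corollary 1 either, since it may create new intersections among sets that nearly touch.

The closest geometric results we know are [3] and [7]. Bukh and Jeffs [3] count intersection patterns of convex sets. Edelsbrunner, Robison and Shen [7] enclose disjoint compact convex sets in the plane in non-overlapping polygons with a linear total number of sides. We know of no earlier bound like that of Theorem 1 which is independent of the number of summands.

We now show that the exponent $d$ cannot be improved.

**Theorem 4.** *Let $X$, $m$ and $d$ be as in Theorem 1. For every integer $N\ge1$ there are bounded nonnegative quasiconvex functions $f_1,\dots,f_m$, with $\sum_if_i\ge1$, such that all $K_i\in\Xi_N(X)$ with $K_i\le f_i$ satisfy*
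$$\inf\sum_iK_i\le1-cN^{-1/d}.$$
*Here $c\in(0,1)$ depends only on $d$. If $X$ is locally convex and Hausdorff, the $f_i$ can be taken usc.*

**Proof.** Put $r=d+1$ and $E_0=\{u\in\mathbb R^r\mid\sum_iu_i=0\}$. Let $E=E_0$ if $d\ge2$, and let $E$ be the orthogonal sum $E_0\oplus\mathbb R$ if $d=1$. It suffices to construct $r$ usc functions on $E$. Indeed, we can identify $E$ with a subspace of $X$, compose with a linear projection onto it, and take the other $m-r$ functions to be zero. The projection can be chosen continuous in the locally convex Hausdorff case.

For $x\in E$ with $E_0$-component $u$, put
$$q_i(x)=u_i+|x|^2-ru_i^2\qquad(1\le i\le r).$$
Then $\sum_iq_i=r(|x|^2-|u|^2)$, which is nonnegative and vanishes on $E_0$. The Hessian of $\exp(2rq_i)$ at $0$ is $4r$ times the identity. Hence there is a closed ball $B$ about $0$ on which, for all $i$,
$$|q_i|<1,\qquad\nabla q_i\neq0,\qquad\exp(2rq_i)\text{ has a positive definite Hessian}.\tag{8}$$

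The map $(q_1,\dots,q_r):E_0\to E_0$ has the identity as its derivative at $0$. By the inverse function theorem, there is a $c_1=c_1(d)>0$ with the following property. For every integer $L\ge1$, there is a finite set $Z\subset E_0\cap\operatorname{int}B$ with $|Z|\ge c_1L^d$ on which all the $Lq_i$ take integer values.

Fix $L$ and $Z$. For $z\in Z$, choose a smooth function $\chi_z$ that equals $1$ near $z$ and $0$ near the other points of $Z$. Add to $q_i$ the function
$$\sum_{z\in Z}\chi_z(x)\langle\xi_{i,z},x-z\rangle,\qquad\text{where }\sum_i\xi_{i,z}=0\text{ for every }z.$$
This changes neither $\sum_iq_i$ nor the values on $Z$, and it preserves (8) when the $\xi_{i,z}$ are small. For any one $i$, the vectors $\xi_{i,z}$ can be prescribed freely, and $\dim E\ge2$. So for a generic small choice, the gradients $\nabla q_i(z)$, $z\in Z$, are pairwise nonparallel for each $i$. We keep the name $q_i$ for the perturbed functions.

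Define $g_i=\lfloor Lq_i\rfloor+1$ on $\operatorname{int}B$, and $g_i=L$ elsewhere. Then $-L<g_i\le L$. For an integer $t<L$, the set
$$\{g_i\le t\}=\{x\in\operatorname{int}B\mid Lq_i(x)<t\}$$
is open and convex by (8). So $g_i$ is usc and quasiconvex. Also $\sum_ig_i\ge1$, because this sum is a positive integer everywhere. We claim:
$$\text{if }K_i\in\Xi_N(E),\ K_i\le g_i\text{ and }\sum_iK_i>0\text{ on }Z,\text{ then }rN\ge c_1L^d.\tag{9}$$

Let $z\in Z$. Since $\sum_iq_i(z)=0$, some quasiaffine piece $\kappa$ of some $K_i$ satisfies $\kappa(z)>t:=Lq_i(z)$. The hemispace $\{\kappa>t\}$ contains $z$. It misses the nonempty open set $\{g_i\le t\}$, whose boundary passes through $z$ and is smooth there. Hence $\operatorname{cl}\{\kappa>t\}$ is a closed halfspace with normal $\nabla q_i(z)$.

For a fixed $\kappa$, these halfspaces are nested as $t$ varies, so their normals are parallel. Each pair $(i,\kappa)$ can therefore serve at most one $z$. This proves (9).

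Finally, let $L$ be the least positive integer with $c_1L^d>rN$, so that $L\le CN^{1/d}$. Put $f_i=(g_i+L)/(rL+1)$. Then $\sum_if_i\ge1$. By (9), any minorants of the $f_i$ in $\Xi_N(E)$ have sum at most $1-1/(rL+1)$ at some point of $Z$. ∎

**Corollary 2.** *(i) In the setting of Theorem 2, for every $N$ there are functions with $\alpha-\alpha_N\ge c\Delta N^{-1/d}>0$. Thus, for fixed $m$, the worst-case value of $(\alpha-\alpha_N)/\Delta$ has exact order $N^{-1/d}$.*

*(ii) The exponent $n-1$ of $1/\varepsilon$ in Corollary 1 is optimal.*

**Proof.** (i) Take the functions of Theorem 4. Feasible multipliers with a finite dual value give minorants $K_i-f_i^c(K_i)$ whose sum is at least that value. Hence $\alpha_N\le1-cN^{-1/d}$. Since $\alpha\ge1$, we get $\alpha-\alpha_N\ge c\alpha N^{-1/d}>0$. Now use $\alpha\ge\Delta\ge\alpha-\alpha_N$.

(ii) Use the functions $g_i$ above with $d=n$. For small $\varepsilon$, take the largest $L$ with $\varepsilon(rL+1)<1$. Every point lies outside at least $k=rL+1$ of the sets $\{g_i<t\}$, where $t$ runs over the integers in $(-L,L]$.

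Suppose that $N$-polyhedra $P_{i,t}$ satisfy the conclusion of Corollary 1. Then every point lies outside more than $rL$ of them. Let $K_i(x)$ be the largest $t$ with $x\notin P_{i,t}$, or $-L$ if there is none. Then $K_i\in\Xi_{2LN}(E)$, $K_i\le g_i$ and $\sum_iK_i>0$. By (9), $N\ge c_1L^{n-1}/(2r)$, and $L$ has order $1/\varepsilon$. ∎

We have not determined whether the logarithmic factors are necessary in the bounds that are uniform in $m$. We close with a pair of functions for which one piece is not enough.

**Example 1.** On $\mathbb R^2$, put
$$f=\max\{\mathbf 1_{\{x_1\ge0\}},\,2\cdot\mathbf 1_{\{x_2\ge0\}}\},\qquad g=\max\{2\cdot\mathbf 1_{\{x_1\le0\}},\,\mathbf 1_{\{x_2\le0\}}\}.$$
Both functions are usc and lie in $\Xi_2(\mathbb R^2)$, and $\inf(f+g)=2$. Hence $\alpha_2=\alpha=2$.

Suppose that quasiaffine $K_1\le f$ and $K_2\le g$ satisfy $K_1+K_2>1$ everywhere. Since $g(1,1)=0$, the set $\{K_1>1\}$ is nonempty, and it lies in $\{x_2\ge0\}$. Its closure is thus a halfplane with horizontal boundary. The same then holds for the closure of $\{K_1>0\}$, which lies in $\{f>0\}$. Therefore $K_1\le0$ where $x_2<0$. In the same way, $K_2\le0$ where $x_1>0$. This gives $K_1+K_2\le0$ at $(1,-1)$, a contradiction.

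The minorants $\mathbf 1_{\{x_1\ge0\}}$ and $\mathbf 1_{\{x_1\le0\}}$ now show that $\alpha_1=1$. In particular, no quasiaffine function lies between $f$ and $2-g$, although $f\ge2-g$.
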